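\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}
\newcommand{\sigl}{\underline{\sigma}}
\newcommand{\sigu}{\bar{\sigma}}
\newcommand{\Nmv}{N_{\mathrm{mv}}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\begin{document}

\title{\bf Strongly convex optimization over a numerical null space
has dimension-free complexity $\log(1/\eps)\log\log(1/\eps)$}
\author{Claude}
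\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth strongly convex function can be minimized over the null space of a symmetric matrix $E$ at a linear rate, using only gradients and products with $E$. We show that this depends on the null space being exact. Suppose that the eigenvalues of $E$ lie in two disjoint intervals of positive length, and that the feasible set is the invariant subspace of the lower one. For fixed intervals and a fixed objective condition number larger than one, the number of products needed to guarantee accuracy $\eps$ in all dimensions is $\Theta(\log(1/\eps)\log\log(1/\eps))$. The lower bound covers randomized algorithms with unlimited memory, free gradient and proximal evaluations, and exact solves with shifts of $E$. An explicit accelerated method attains it. More generally, when shifted solves are allowed, we determine up to constant factors the complexity of every convex quadratic penalty whose proximal map is a nonconstant analytic function of $E$ on finitely many intervals. Linear convergence is possible if and only if $\int_1^\infty d(h)h^{-2}\,\mathrm dh<\infty$, where $d(h)$ is the least degree of a rational approximation of that function with error $e^{-h}$.
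\end{abstract}

\section{Introduction}

On a smooth strongly convex problem, one expects each additional digit of accuracy to cost the same amount of work. Complexity theory~\cite{nes} and control-theoretic algorithm design~\cite{lrp,zha} therefore concentrate on how this cost per digit depends on condition numbers.

This expectation is met for the constraint $Ex=0$ with a positive semidefinite matrix $E$. Let $\kappa_f$ be the condition number of the objective and $\kappa_E$ that of $E$ on its range. The optimal number of products with $E$ is of order $\sqrt{\kappa_f\kappa_E}\,\nu$, where $\nu=\log(1/\eps)$ and $\eps$ is the accuracy~\cite{sca,sal}. Ozaslan, Wu, Chen, Georgiou, and Jovanovi\'c~\cite{src} used Nevanlinna-Pick interpolation to synthesize a single-loop algorithm whose rate does not involve $\kappa_E$ when $\kappa_E<\kappa_f/2$; see also~\cite{igm}. They proposed relaxing the assumption on $E$ and identifying the limits of gradient-based methods.

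The synthesis in~\cite{src} rests on an internal model condition. A transfer function $\bar h(z,\sigma)$, parameterized by an eigenvalue $\sigma$ of $E$, must satisfy $\bar h(1,0)=\kappa_f$, and $\bar h(1,\sigma)=1$ on the interval that contains the nonzero eigenvalues. A rational function of $(z,\sigma)$ can take such an exceptional value at an isolated $\sigma$, through a cancellation at $z=1$. It cannot take different constant values on two intervals. However, a second interval appears as soon as $E$ is perturbed and its zero eigenvalues spread out. The meaningful constraint is then membership in the {\em numerical null space}, the span of the eigenvectors with small eigenvalues. Restrictions to principal components or to band-limited graph signals have the same form. Is the obstruction peculiar to time-invariant algorithms of finite order, or does it affect all algorithms?

Each half of this problem is easy. A single projection onto a spectral subspace takes $O(\nu)$ products or linear solves~\cite{fro,all,jin}, and $O(\nu)$ exact projections solve the optimization problem. Combining the two in the inexact proximal gradient method~\cite{srb} costs $O(\nu^2)$ products. Similar nested iterations arise for the overlap operator of lattice quantum chromodynamics, where relaxed tolerances and recursive preconditioning give substantial practical savings~\cite{sim,cun}. Lower bounds for a single matrix~\cite{che,dem} are based on polynomial degree, and give no more than order $\nu$ here.

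We prove that, for fixed spectral intervals of positive length and fixed $\kappa_f>1$, the dimension-free complexity is $\Theta(\nu\log\nu)$. Thus no algorithm converges linearly, uniformly over this class. If solves with shifts of $E$ are allowed, we also determine the coefficient of $\nu\log\nu$ up to universal constants. It depends only on the cross-ratio of the intervals (Theorem~\ref{thm.band}). In the same model, we give a formula for the order of the complexity of every spectral penalty with a nonconstant analytic proximal map (Theorem~\ref{thm.general}). We are not aware of an earlier superlinear lower bound for these problems.

Several ingredients are borrowed. The schedule in our algorithm is that of on-line multiplication~\cite{fis} and Fenwick trees~\cite{fen}, and it is close in spirit to recursive preconditioning~\cite{cun}. The hard instance places Nesterov's chain~\cite{nes} in a free product space~\cite{vdn}. Measuring the size of a linear computation by a Hankel or Loewner rank goes back to realization theory~\cite{ant} and to Nisan~\cite{nis}. Summing over time scales follows the idea of P\u atra\c scu and Demaine~\cite{pat}. The main new step shows that one query cannot serve many time scales at once (Section~\ref{sec.count}).

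Section~\ref{sec.form} specifies the problems and algorithms. Section~\ref{sec.main} constructs the algorithm, derives the lower bound, and states the two theorems. Section~\ref{sec.ex} gives examples and Section~\ref{sec.conc} lists open questions. Technical proofs are collected in the Appendix.

\section{Problem formulation and a class of algorithms}\label{sec.form}

Let $E\in\R^{n\times n}$ be symmetric, with eigenvalues in $[0,\eta]\cup[\sigl,\sigu]$, where $0<\eta<\sigl<\sigu$. Let $\mathcal N_\eta(E)$ be the span of the eigenvectors with eigenvalues in $[0,\eta]$. Our main problem is
\begin{equation}\label{eq.band}
\minimize_x~f(x)~~\text{subject to}~~x\in\mathcal N_\eta(E).
\end{equation}
The excluded case $\eta=0$ is the problem of~\cite{src}. We treat~\eqref{eq.band} as an instance of
\begin{equation}\label{eq.main}
\minimize_x~\Phi(x):=f(x)+\tfrac12\,x^\top\varphi(E)\,x,
\end{equation}
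where $\varphi$ takes values in $[0,\infty]$. The value $\varphi(\sigma)=\infty$ forces $x$ to be orthogonal to the eigenspace of $\sigma$.

\begin{assumption}\label{ass.f}
For given $0<m<L$, the function $f$ is $m$-strongly convex and $\nabla f$ is $L$-Lipschitz. We set $\kappa_f=L/m$.
\end{assumption}

\begin{assumption}\label{ass.E}
The matrix $E$ is symmetric, with eigenvalues in a given finite union $S$ of disjoint compact intervals of positive length. The function $P:=1/(1+\varphi/L)$ is nonconstant on $S$ and extends holomorphically to a neighborhood of $S$.
\end{assumption}

The matrix $P(E)$ is the proximal map of the penalty. In~\eqref{eq.band}, $P$ equals one on $[0,\eta]$ and zero on $[\sigl,\sigu]$. The solution of~\eqref{eq.main} is characterized by
\begin{equation}\label{eq.opt}
\xs=P(E)\big(\xs-\nabla f(\xs)/L\big).
\end{equation}
With $R:=\norm{\nabla f(0)}/m$, strong convexity gives $\norm{\xs}\le R$ and $\Phi(0)-\Phi(\xs)\le mR^2/2$.

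Throughout, $c$ and $C$ denote positive constants that depend only on $(m,L,S,P)$ and may change between occurrences. Asymptotic notation refers to $\eps\to0$ with these data fixed.

\subsection{Algorithm representation}

An algorithm knows $n$ and $(m,L,S,P)$. It may be adaptive and randomized, and its memory and arithmetic are unrestricted. It accesses $f$ and $E$ by two kinds of queries, at arbitrary points $x$.
\begin{itemize}
\item An {\em objective query\/} returns $f(x)$, $\nabla f(x)$, and $\mathrm{prox}_{tf}(x)$ for a chosen $t>0$. It has no cost.
\item A {\em matrix query\/} returns $r(E)x$ for a chosen real rational function $r$ without poles on $S$. Its cost is $\deg r$, the larger of the degrees of the numerator and the denominator.
\end{itemize}
A product with $E$ or a solve with a real shift of $E$ costs one, and a solve with a pair of conjugate shifts costs two. An algorithm is {\em explicit\/} if it uses only polynomials $r$. Its cost is then the number of products with $E$.

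\subsection{Design specifications}

\subsubsection{Accuracy}
On every instance, the output $\hat x$ must satisfy $\norm{\hat x-\xs}\le\eps R$ with probability at least $1/2$.

\subsubsection{Independence of dimension}
The cost and the number of queries must have finite bounds that hold for all $n$ and all instances. We denote the least achievable bound on the cost by $N(\eps)$, and by $\Nmv(\eps)$ for explicit algorithms. Clearly $N(\eps)\le\Nmv(\eps)$.

\subsubsection{Linear convergence}
We say that linear convergence is possible if $N(\eps)=O(\nu)$, where $\nu:=\log(1/\eps)$. This holds whenever some method with bounded cost per iteration guarantees $\norm{x^k-\xs}\le M\rho^k\norm{x^0-\xs}$ from $x^0=0$, with $M$ and $\rho<1$ independent of the instance.

Our answer is expressed through the approximation degree
\[
d(h):=\min\big\{\deg r:\ \max\nolimits_S|r-P|\le e^{-h}\big\}.
\]
By the Bernstein-Walsh theorem~\cite{ran}, a function holomorphic near $S$ can be approximated on $S$ within $e^{-h}$ by polynomials of degree at most $C(1+h)$. In particular,
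\begin{equation}\label{eq.bw}
d(h)\le C(1+h).
\end{equation}

\section{Algorithm synthesis and fundamental limits}\label{sec.main}

We first turn rational approximations of $P$ into an algorithm. We then reduce an arbitrary algorithm to a sequence of rank-one updates of a Hermitian form, and count these updates.

\subsection{From rational approximation to an algorithm}

Set $\gamma=(\sqrt{\kappa_f}-1)/(\sqrt{\kappa_f}+1)$ and
\[
\rho=1-\frac1{4\sqrt{\kappa_f}},\qquad \tau=\frac1{2500\,\kappa_f^{3/2}}.
\]
For $b=1,2,4,\dots$, choose a real rational function $r_b$ with
\[
\max\nolimits_S|r_b-P|\le e^{-h_b},\quad h_b:=\log(b/\tau)+2b\log(1/\rho).
\]
Start from $x^{-1}=x^0=z^0=0$. At step $k\ge1$, let $b$ be the largest power of two that divides $k$, and compute
\begin{subequations}\label{eq.algo}
\begin{align}
v^k&=x^{k-1}+\gamma\,(x^{k-1}-x^{k-2}),\\
z^k&=v^k-\nabla f(v^k)/L,\\
x^k&=x^{k-b}+r_b(E)\,(z^k-z^{k-b}).
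\end{align}
\end{subequations}
If every $r_b$ were equal to $P$, this would be the accelerated proximal gradient method. Here most steps apply a crude filter to a recent difference, and accurate filters are used rarely.

\begin{proposition}\label{prop.upper}
Under Assumptions~\ref{ass.f} and~\ref{ass.E}, algorithm~\eqref{eq.algo} satisfies $\norm{x^k-\xs}\le2R\rho^k$. It reaches accuracy $\eps$ after $K=\lceil(\nu+\log2)/\log(1/\rho)\rceil$ steps, at a cost of at most
\begin{equation}\label{eq.cost}
\sum_{b=2^j\le K}\frac{K+b}{2b}\,\deg r_b .
\end{equation}
If $\deg r_b\le d_0+d_1h_b$ for fixed $d_0,d_1$, this is at most $d_1\nu\log_2\nu+O(\nu)$.
\end{proposition}

The proof is in the Appendix.

\subsection{From algorithms to nested subspaces}

For disjoint finite sets $X,Y\subset S$, the Loewner matrix of $P$ is
\[
\Lambda_P(X,Y)=\Big[\frac{P(\sigma)-P(y)}{\sigma-y}\Big]_{\sigma\in X,\,y\in Y}.
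\]
Fix disjoint compact sets $\cX,\cY\subset S$; they will be chosen in Section~\ref{sec.thm} and depend only on the data. Let $s(h)$ be the largest number of singular values of $\Lambda_P(X,Y)$ that are at least $e^{-h}$, over all $X\subset\cX$ and $Y\subset\cY$ with at most $h^2$ points each.

Fix a small $\eps$. A {\em level\/} is an integer $k\ge1$ with $\ell_k:=6^k\le\nu$. For each level, choose sets $X_k,Y_k$ that attain $s_k:=s(\ell_k/3)$. Define a probability measure $\mu$ by placing mass $\ell_k^{-3}$ at each point of $X_k\cup Y_k$, adding the masses of different levels. This uses mass less than $1/2$. Divide the rest equally between two fixed points $\sigma_0,\sigma_1\in S$ with $P(\sigma_0)>P(\sigma_1)$.

\subsubsection{The hard instance}
Let $\cK$ be the space of functions of mean zero in $L^2(\mu)$, and let
\[
\cF=\R\Omega\oplus\cK\oplus\cK^{\otimes2}\oplus\cdots=\R\Omega\oplus(\cK\otimes\cF),
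\]
where $\Omega$ is a unit vector. Thus $u\in\cF$ consists of a scalar $u_\Omega$ and an $\cF$-valued function $u(\sigma)$ of mean zero. Let $\cH=\cF\oplus\cF$. For $x=(u,v)\in\cH$, put
\[
x_\Omega:=u_\Omega,\qquad x(\sigma):=u(\sigma)+v.
\]
This identifies $\cH$ isometrically with $\R\oplus L^2(\mu;\cF)$. We also write $\Omega$ for $(\Omega,0)$. With $\alpha=(L+m)/2$ and $\beta=(L-m)/2$, define
\begin{gather*}
(Ex)_\Omega=\sigma_0x_\Omega,\qquad (Ex)(\sigma)=\sigma\,x(\sigma),\\
Q(u,v)=(\alpha u-\beta v,\ \alpha v-\beta u),\\
f(x)=\tfrac12\langle x,Qx\rangle-\zeta\,x_\Omega .
\end{gather*}
The spectrum of $E$ lies in $S$, and that of $Q$ is $\{m,L\}$. We pass to finite dimension in Lemma~\ref{lem.red}.

\begin{lemma}\label{lem.sol}
There are $\zeta\in[m,C]$ and a function $\psi$ on $S$, with $\mu$-mean $\bar\psi$ and $\psi^\circ:=\psi-\bar\psi$, such that:
\begin{itemize}
\item[(a)] $q:=\norm{\psi^\circ}_{L^2(\mu)}$ satisfies $c\le q<1$;
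\item[(b)] each singular value of $\Lambda_\psi(X,Y)$ is at least $c$ times the corresponding singular value of $\Lambda_P(X,Y)$;
\item[(c)] the solution of~\eqref{eq.main} is $\xs=(w,\bar\psi w)$, where $w\in\cF$ is defined by $w=\Omega+\psi^\circ\otimes w$.
\end{itemize}
\end{lemma}

\begin{proof}
For a parameter $\bar\psi\in[0,1]$, let
\[
\psi=\beta(1-\bar\psi^2)P/A,\qquad A:=(\alpha-\beta\bar\psi)P+L(1-P).
\]
Note that $m\le A\le L$. The continuous function $\int\psi\,\mathrm d\mu-\bar\psi$ of $\bar\psi$ is nonnegative at zero and negative at one. Choose a root, so that $\bar\psi<1$ is the mean of $\psi$.

Since $P/A$ increases with $P\in[0,1]$,
\[
0\le\psi\le\frac{\beta(1-\bar\psi^2)}{\alpha-\beta\bar\psi}\le1+\bar\psi .
\]
Averaging the middle inequality gives $\bar\psi\le\beta/\alpha$. The last one gives $q^2\le(1+\bar\psi)\bar\psi-\bar\psi^2=\bar\psi<1$. Moreover,
\[
\psi(\sigma)-\psi(y)=\beta L(1-\bar\psi^2)\,\frac{P(\sigma)-P(y)}{A(\sigma)A(y)}.
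\]
This proves (b). It also gives $q\ge c$, because $\sigma_0$ and $\sigma_1$ each have mass at least $1/4$.

The series $w=\Omega+\sum_{j\ge1}(\psi^\circ)^{\otimes j}$ converges. For $x=(w,\bar\psi w)$ we have $x_\Omega=1$ and $x(\sigma)=\psi(\sigma)w$. Also $(Qx)_\Omega=\alpha-\beta\bar\psi$ and
\[
(Qx)(\sigma)=\big((\alpha-\beta\bar\psi)\psi(\sigma)-\beta(1-\bar\psi^2)\big)w .
\]
At $\sigma$, condition~\eqref{eq.opt} reads $A\psi=\beta(1-\bar\psi^2)P$, which holds. At $\Omega$, it holds for $\zeta=\alpha-\beta\bar\psi+\varphi(\sigma_0)$. This number is finite because $P(\sigma_0)>0$.
\end{proof}

\subsubsection{Admissible sequences}
From here on we complexify all spaces. Call $U_0\subset U_1\subset\cdots\subset\cF$ {\em admissible\/} if $U_0=\C\Omega$ and, with $V_t:=U_t\oplus U_t$, every step has the following form. For some $x\in V_{t-1}$, and for $r(\sigma)=\sigma$ or $r(\sigma)=1/(\sigma-z)$ with $z\in\C\setminus S$,
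\begin{equation}\label{eq.step}
r(E)x=(u',v'),\qquad U_t=U_{t-1}+\C u' .
\end{equation}
Each $V_t$ is invariant under $Q$. We measure progress by
\[
\delta_t:=\dist(w,U_t).
\]

\begin{lemma}\label{lem.inv}
Every admissible sequence has the following properties.
\begin{itemize}
\item[(a)] For $t\ge1$ and $u\in U_t$, all values $u(\sigma)$ lie in $U_{t-1}$. In~\eqref{eq.step}, $r(E)x\in V_t$.
\item[(b)] $\delta_0\ge q$ and $q\,\delta_{t-1}\le\delta_t\le\delta_{t-1}$.
\item[(c)] For $x\in V_t$ and an atom $y$ of $\mu$, the function $\partial_yx:=(x(\sigma)-x(y))/(\sigma-y)$ agrees, for $\sigma\ne y$, with an element of $V_t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By induction, the vector $x$ in~\eqref{eq.step} has values in $U_{t-1}$. So does $r(\sigma)x(\sigma)$. Hence its mean $v'$, and the values $u'(\sigma)$ of its centered part, lie in $U_{t-1}$.

(b) We have $\delta_0=q\norm w\ge q$. By (a), $\delta_t$ is at least the distance from $\psi^\circ\otimes w$ to $\cK\otimes U_{t-1}$, which is $q\delta_{t-1}$.

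(c) The space $V_t$ is spanned by $V_{t-1}$, the constant function $(0,u')$, and $r(E)x$. The map $\partial_y$ annihilates constants and $\Omega$. For the two choices of $r$, the function $\partial_y(r(E)x)$ equals
\[
y\,\partial_yx+x\qquad\text{or}\qquad r(y)\big(\partial_yx-r(E)x\big).
\]
Induction completes the proof.
\end{proof}

\begin{lemma}\label{lem.red}
If an algorithm of cost $N$ meets the first two design specifications, then some admissible sequence has $\delta_N\le C\eps$.
\end{lemma}

The proof, in the Appendix, uses a random rotation as in~\cite{che}.

\subsection{From nested subspaces to rank-one updates}

Let $X=\bigcup_kX_k$. Let $\cT\subset\cK$ consist of the functions supported on $X$, and let $\Pi$ be the orthogonal projection of $\cH$ onto $\cT\otimes\cF$. Define Hermitian forms on the finite-dimensional space $\cT$ by
\[
G_t(p):=\dist(p\otimes w,\ \Pi V_t)^2 .
\]
The next lemma says that none of the vectors $p\otimes w$ is known more accurately than $w$, but many are known almost as accurately.

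\begin{lemma}\label{lem.gram}
The difference $G_{t-1}-G_t$ is positive semidefinite of rank at most one, and $G_t(p)\ge\delta_t^2\norm p^2$ on $\cT$. For every level $k$ there is a subspace $\cT_k\subset\cT$, of dimension at least $s_k-1$, such that for all $t$ and all $p\in\cT_k$,
\[
G_t(p)\le H_k^2\,\delta_t^2\norm p^2,\qquad H_k:=C\ell_k^4e^{\ell_k/3}\ge1 .
\]
\end{lemma}

\begin{proof}
Since $\Pi$ annihilates constants, each step enlarges $\Pi V_t$ by at most one dimension. This gives the first claim. The second follows from $\Pi V_t\subset\cT\otimes U_t$.

For $a\in\C^{Y_k}$, let $p_a$ equal $\Lambda_\psi(X,Y_k)a$ on $X$ and zero elsewhere. Each point of $X_k$ has mass at least $\ell_k^{-3}$. By Lemma~\ref{lem.sol}(b),
\begin{equation}\label{eq.pa}
\norm{p_a}\ge c\,\ell_k^{-3/2}e^{-\ell_k/3}\norm a_2
\end{equation}
for all $a$ in a subspace of dimension $s_k$. Let $\cT_k$ consist of those of the resulting functions $p_a$ that have mean zero.

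Choose $u=w+\tilde u\in U_t$ with $\norm{\tilde u}=\delta_t$. Recall that $w(\sigma)=\psi^\circ(\sigma)w$. By Lemma~\ref{lem.inv}(c), applied to $(u,0)$, some element of $V_t$ agrees on $X$ with
\[
p_a(\sigma)\,w+\sum_{y\in Y_k}a_y\frac{\tilde u(\sigma)-\tilde u(y)}{\sigma-y}.
\]
Here $|\sigma-y|\ge\dist(\cX,\cY)$, $\norm{\tilde u(y)}\le\ell_k^{3/2}\delta_t$, and $\norm a_1\le\ell_k\norm a_2$. Applying $\Pi$ gives $G_t(p_a)^{1/2}\le C\ell_k^{5/2}\delta_t\norm a_2$ for $p_a\in\cT_k$. Now use~\eqref{eq.pa}.
\end{proof}

\subsection{Counting updates across time scales}\label{sec.count}

By Lemma~\ref{lem.gram}, reducing $\delta_t$ by a factor $e^{\ell_k}$ takes about $s_k$ updates. For a single level, this gives a bound of order at most $\nu$. To add the levels, we distinguish updates by their size.

For $t\le t'$, let $e^{2\lambda_i}$ be the generalized eigenvalues of $G_t$ with respect to $G_{t'}$. All $\lambda_i$ are nonnegative, and at most $t'-t$ of them are nonzero. For $\theta>0$, define
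\[
D_\theta(t,t'):=\sum\nolimits_i\min(\lambda_i/\theta,1)\ \le\ t'-t .
\]

\begin{lemma}\label{lem.count}
Let $t\le t'\le t''$.
\begin{itemize}
\item[(a)] $D_\theta(t,t'')\le D_\theta(t,t')+D_\theta(t',t'')$.
\item[(b)] For each level $k$, at least $s_k-1$ of the numbers $\lambda_i$ for $(t,t')$ lie within $\log(5H_k)$ of $\log(\delta_t/\delta_{t'})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is a subadditivity inequality of Rotfel'd type, which we prove directly. For a subspace $W\subset\cT$, let
\[
v_W(t,t')=\tfrac12\log\big(\det G_t|_W\,/\det G_{t'}|_W\big).
\]
By Cauchy interlacing, the minimum of $v_W$ over subspaces of codimension $j$ is the sum of all but the $j$ largest $\lambda_i$. Therefore
\[
\theta D_\theta(t,t')=\min_W\big(\theta\operatorname{codim}W+v_W(t,t')\big).
\]
Interlacing and $G_t\succeq G_{t'}$ also give $v_{W'}\le v_W$ for $W'\subset W$. Finally, $v_W(t,t'')=v_W(t,t')+v_W(t',t'')$. Taking $W$ to be the intersection of minimizers for $(t,t')$ and $(t',t'')$ proves (a).

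(b) Write $H=H_k$, $|p|_1=G_t(p)^{1/2}/\delta_t$, and $|p|_2=G_{t'}(p)^{1/2}/\delta_{t'}$. Both norms are at least $\norm p$ on $\cT$ and at most $H\norm p$ on $\cT_k$. The stationary values of $|p|_1/|p|_2$ are $e^{\lambda_i}\delta_{t'}/\delta_t$.

Let $Z$ be the span of the generalized eigenvectors whose value exceeds $2H$. The ratio is at most $H$ on $\cT_k$, so $Z\cap\cT_k=\{0\}$. For $p=z+g$ with $z\in Z$ and $g\in\cT_k$,
\[
|z|_2\le\frac{|z|_1}{2H}\le\frac{|p|_1+\norm g}2,\qquad \norm g\le|p|_1+|z|_2 .
\]
Hence $|z|_2\le2|p|_1$ and $\norm g\le3|p|_1$, so that $|p|_2\le5H|p|_1$.

By the Courant-Fischer theorem, at least $\dim Z+\dim\cT_k$ stationary values are at least $1/(5H)$. Exactly $\dim Z$ of them exceed $2H$. The others lie in $[1/(5H),2H]$.
\end{proof}

\begin{proposition}\label{prop.lower}
Under Assumptions~\ref{ass.f} and~\ref{ass.E}, there is a $k_0$, independent of $\eps$, such that for all small $\eps$ we have $N(\eps)\ge c\nu$ and
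\begin{equation}\label{eq.lower}
N(\eps)\ge\frac12\sum_{k\ge k_0,\ 6^k\le\nu}\big(s(6^k/3)-1\big)\Big\lfloor\frac{\nu-C}{6^k}\Big\rfloor .
\end{equation}
\end{proposition}

\begin{proof}
Take the sequence from Lemma~\ref{lem.red} with $N=N(\eps)$, and put $a_t=\log(\delta_0/\delta_t)$. Then $a_N\ge a:=\nu-C$. By Lemmas~\ref{lem.sol}(a) and~\ref{lem.inv}(b), the increments of $a_t$ lie in $[0,C_0]$ for a constant $C_0$. This gives $N\ge c\nu$.

Choose $k_0$ so that $C_0+\log(5H_k)\le\ell_k/2$ for $k\ge k_0$. For $0\le j\le a$, let $t(j)$ be the first $t$ with $a_t\ge j$. The {\em windows\/} of level $k$ are the pairs
\[
\big(t((i-1)\ell_k),\ t(i\ell_k)\big),\qquad 1\le i\le\lfloor a/\ell_k\rfloor .
\]
Let $\Sigma_k$ be the sum of $D_{\ell_k/2}$ over these windows. Then $\Sigma_{k_0}\le N$.

Across a window of level $k\ge k_0$, the increase of $a_t$ is within $C_0$ of $\ell_k$. By Lemma~\ref{lem.count}(b), at least $s_k-1$ of the $\lambda_i$ lie in $[\ell_k/2,3\ell_k/2]$. Each of them contributes one to $D_{\ell_k/2}$ and at most $1/2$ to $D_{3\ell_k}$. No other $\lambda_i$ contributes more to $D_{3\ell_k}$ than to $D_{\ell_k/2}$. Hence, on this window,
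\[
D_{\ell_k/2}\ge D_{3\ell_k}+(s_k-1)/2 .
\]
Now $3\ell_k=\ell_{k+1}/2$, and each window of level $k+1$ is made of six consecutive windows of level $k$. Lemma~\ref{lem.count}(a) gives
\[
\Sigma_k\ge\Sigma_{k+1}+\tfrac12(s_k-1)\lfloor a/\ell_k\rfloor .
\]
Summing over $k\ge k_0$ proves~\eqref{eq.lower}.
\end{proof}

\subsection{Optimal complexity}\label{sec.thm}

It remains to compare $s(h)$ with $d(h)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem.general}
Under Assumption~\ref{ass.E}, the sets $\cX,\cY$ can be chosen so that $s(h)\ge c\,d(ch)$ for all large $h$.
\end{lemma}

For problem~\eqref{eq.band}, define $\omega>0$, $\Gamma$, and $\chi$ by
\begin{gather*}
\sinh^2\frac\omega2=\frac{\eta\,(\sigu-\sigl)}{\sigu\,(\sigl-\eta)},\qquad
\chi=\frac{\sqrt{\sigu}}{\sqrt{\sigl}-\sqrt\eta},\\
\Gamma=\frac1\omega\int_0^\omega\log\coth\frac u2\,\mathrm du .
\end{gather*}

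\begin{lemma}\label{lem.band}
For problem~\eqref{eq.band}, let $\cX=[0,\eta]$ and $\cY=[\sigl,\sigu]$. As $h\to\infty$,
\[
s(h)\ge(1-o(1))\frac h{4\Gamma},\qquad d(h)\le(1+o(1))\frac h\Gamma .
\]
Moreover, polynomials of degree $2\chi h+O(1)$ approximate $P$ on $S$ within $e^{-h}$.
\end{lemma}

\begin{theorem}\label{thm.general}
Under Assumptions~\ref{ass.f} and~\ref{ass.E}, the complexity of problem~\eqref{eq.main} is
\[
N(\eps)=\Theta\Big(\nu+\nu\int_1^\nu\frac{d(h)}{h^2}\,\mathrm dh\Big),\qquad \nu=\log\frac1\eps,
\]
and algorithm~\eqref{eq.algo} attains this order. Thus linear convergence is possible if and only if $\int_1^\infty d(h)h^{-2}\,\mathrm dh<\infty$. For explicit algorithms, $N(\eps)\le\Nmv(\eps)=O(\nu\log\nu)$.
\end{theorem}

\begin{proof}
Let $I$ denote the integral over $[1,\nu]$. By~\eqref{eq.bw}, changing its limits by constant factors changes it by $O(1)$. Since $d$ is nondecreasing, a sum of $d(h)/h$ over a geometric progression that spans such a range lies between $cI-C$ and $CI+C$.

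Choose $r_b$ of degree $d(h_b)$. Since $h_b\le Cb$ and $K\le C\nu$, the cost~\eqref{eq.cost} is at most $K\sum_bd(Cb)/b\le C\nu(1+I)$.

Conversely, \eqref{eq.lower} and Lemma~\ref{lem.general} give $N(\eps)\ge c\nu I-C\nu$. A convex combination with $N(\eps)\ge c\nu$ gives $N(\eps)\ge c\nu(1+I)$.

The last claim follows from Proposition~\ref{prop.upper} with the Bernstein-Walsh polynomials.
\end{proof}

\begin{theorem}\label{thm.band}
Consider problem~\eqref{eq.band} under Assumption~\ref{ass.f}, with $0<\eta<\sigl<\sigu$. For all sufficiently small $\eps$,
\begin{gather*}
\frac1{44\,\Gamma}\ \le\ \frac{N(\eps)}{\nu\log\nu}\ \le\ \frac3{2\,\Gamma},\\
\frac1{44\,\Gamma}\ \le\ \frac{\Nmv(\eps)}{\nu\log\nu}\ \le\ 3\chi .
\end{gather*}
In particular, both complexities are $\Theta(\log\frac1\eps\log\log\frac1\eps)$, and linear convergence is impossible.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.band}, the right side of~\eqref{eq.lower} is at least $(1-o(1))\,\nu\log_6\nu/(24\Gamma)$, and $24\log6<44$. For the upper bounds, apply Proposition~\ref{prop.upper} with $d_1=1.01/\Gamma$ and with $d_1=2\chi$, and use $1/\log2<1.45$.
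\end{proof}

\begin{remark}
The bounds in Theorem~\ref{thm.band} do not involve $\kappa_f$. That number enters the $O(\nu)$ terms and the threshold on $\eps$. When $\kappa_f$ is large, the superlinear term therefore dominates only at very high accuracy. Algorithm~\eqref{eq.algo} uses about $4\sqrt{\kappa_f}\,\nu$ gradients, the same order as Nesterov's method without constraints.
\end{remark}

\begin{remark}
The lower bounds use quadratic objectives, in a dimension that grows as $\eps\to0$. Some growth is unavoidable, because $n$ products reveal $E$ completely.
\end{remark}

\section{Examples}\label{sec.ex}

{\em Perturbed equality constraints.\/} As $\eta\to0$ in~\eqref{eq.band}, we have $\Gamma\sim\frac12\log(1/\eta)$. The coefficient of $\nu\log\nu$ in $N(\eps)$ therefore vanishes in the limit of an exact null space, but only like $1/\log(1/\eta)$. As the gap $\sigl-\eta$ closes, $\Gamma\sim\pi^2/(4\omega)$, and the coefficient grows like the logarithm of the inverse gap.

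{\em Sign function and square root.\/} Let $0<a<1$. Take $\varphi(\sigma)=1+\operatorname{sign}\sigma$ on $[-1,-a]\cup[a,1]$, or $\varphi(\sigma)=\sqrt\sigma$ on $[a,1]$. Zolotarev's solution~\cite{akh} shows that the best rational error of degree $j$ is $e^{-\Theta(j)}$. Since $P$ is a M\"obius transform of $\varphi$, we get $d(h)=\Theta(h)$. Both $N$ and $\Nmv$ are then $\Theta(\nu\log\nu)$. For quadratic $f$, the first case is a positive definite analogue of the nested linear systems in~\cite{cun}.

{\em Exponential.\/} For $\varphi(\sigma)=e^\sigma$ on $[-1,1]$, the best rational error of degree $j$ is $\exp(-(2+o(1))j\log j)$~\cite{bra}. Hence $d(h)=\Theta(h/\log h)$ and $N(\eps)=\Theta(\nu\log\log\nu)$.

{\em Linear convergence without a finite model.\/} For $\varphi(\sigma)=\sum_{j\ge0}e^{-j^2}\sigma^j$ on $[0,1]$, truncation gives $d(h)=O(\sqrt h)$. Thus $N(\eps)=\Theta(\nu)$, although $\varphi$ is not rational.

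\section{Concluding remarks}\label{sec.conc}

The internal model condition of~\cite{src} has no rational solution when the null space of the constraint matrix is only numerical. We have shown that this reflects a limit on all algorithms with dimension-free guarantees, and that the price is a factor of order $\log\log(1/\eps)$. For general analytic penalties, with shifted solves allowed, the price is an integral of the rational approximation degree.

Two questions about explicit algorithms remain open. For problem~\eqref{eq.band}, we locate the leading coefficient of $\Nmv$ only between constant multiples of $1/\Gamma$ and $\chi$. For problem~\eqref{eq.main}, we have not determined the order of $\Nmv$ in general when $d(h)$ grows sublinearly.

\begin{thebibliography}{99}
\bibitem{nes} Y.~Nesterov, {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{lrp} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' {\em SIAM J. Optim.}, vol.~26, 2016.
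\bibitem{zha} S.~Zhang, W.~Wu, Z.~Li, J.~Chen, and T.~T. Georgiou, ``Frequency-domain analysis of distributed optimization: Fundamental convergence rate and optimal algorithm synthesis,'' {\em IEEE Trans. Automat. Control}, vol.~69, 2024.
\bibitem{sca} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in {\em Proc. ICML}, 2017.
\bibitem{sal} A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik, ``An optimal algorithm for strongly convex minimization under affine constraints,'' in {\em Proc. AISTATS}, 2022.
\bibitem{src} I.~K. Ozaslan, W.~Wu, J.~Chen, T.~T. Georgiou, and M.~R. Jovanovi\'c, ``Automated algorithm design for convex optimization problems with linear equality constraints,'' arXiv:2509.20746, 2025.
\bibitem{igm} I.~K. Ozaslan, T.~T. Georgiou, and M.~R. Jovanovi\'c, ``Automated algorithm design via Nevanlinna-Pick interpolation,'' arXiv:2509.21416, 2025.
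\bibitem{fro} R.~Frostig, C.~Musco, C.~Musco, and A.~Sidford, ``Principal component projection without principal component analysis,'' in {\em Proc. ICML}, 2016.
\bibitem{all} Z.~Allen-Zhu and Y.~Li, ``Faster principal component regression and stable matrix Chebyshev approximation,'' in {\em Proc. ICML}, 2017.
\bibitem{jin} Y.~Jin and A.~Sidford, ``Principal component projection and regression in nearly linear time through asymmetric SVRG,'' in {\em Proc. NeurIPS}, 2019.
\bibitem{srb} M.~Schmidt, N.~Le~Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' in {\em Proc. NIPS}, 2011; arXiv:1109.2415.
\bibitem{sim} V.~Simoncini and D.~B. Szyld, ``Theory of inexact Krylov subspace methods and applications to scientific computing,'' {\em SIAM J. Sci. Comput.}, vol.~25, 2003.
\bibitem{cun} N.~Cundy, J.~van~den Eshof, A.~Frommer, S.~Krieg, Th.~Lippert, and K.~Sch\"afer, ``Numerical methods for the QCD overlap operator: III. Nested iterations,'' {\em Comput. Phys. Commun.}, vol.~165, 2005.
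\bibitem{che} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan, ``Query lower bounds for log-concave sampling,'' {\em J. ACM}, vol.~71, 2024.
\bibitem{dem} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{fis} M.~J. Fischer and L.~J. Stockmeyer, ``Fast on-line integer multiplication,'' {\em J. Comput. System Sci.}, vol.~9, 1974.
\bibitem{fen} P.~M. Fenwick, ``A new data structure for cumulative frequency tables,'' {\em Softw. Pract. Exp.}, vol.~24, 1994.
\bibitem{vdn} D.~Voiculescu, K.~Dykema, and A.~Nica, {\em Free Random Variables}. AMS, 1992.
\bibitem{ant} A.~C. Antoulas and B.~D.~O. Anderson, ``On the scalar rational interpolation problem,'' {\em IMA J. Math. Control Inform.}, vol.~3, 1986.
\bibitem{nis} N.~Nisan, ``Lower bounds for non-commutative computation,'' in {\em Proc. STOC}, 1991.
\bibitem{pat} M.~P\u atra\c scu and E.~D. Demaine, ``Logarithmic lower bounds in the cell-probe model,'' {\em SIAM J. Comput.}, vol.~35, 2006.
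\bibitem{ran} T.~Ransford, {\em Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{akh} N.~I. Akhiezer, {\em Elements of the Theory of Elliptic Functions}. AMS, 1990.
\bibitem{bra} D.~Braess, ``On the conjecture of Meinardus on rational approximation of $e^x$, II,'' {\em J. Approx. Theory}, vol.~40, 1984.
\bibitem{new} D.~J. Newman, ``Rational approximation to $|x|$,'' {\em Michigan Math. J.}, vol.~11, 1964.
\bibitem{ere} A.~Eremenko and P.~Yuditskii, ``Uniform approximation of $\operatorname{sgn}x$ by polynomials and entire functions,'' {\em J. Anal. Math.}, vol.~101, 2007.
\end{thebibliography}

\appendix

\subsection{Proof of Proposition~\ref{prop.upper}}

Let $\tilde x^k=P(E)z^k$, $\tilde x^{-1}=0$, and $\vartheta^k=x^k-\tilde x^k$. Let $\tilde v^k=\tilde x^{k-1}+\gamma(\tilde x^{k-1}-\tilde x^{k-2})$. The map $x\mapsto x-\nabla f(x)/L$ is nonexpansive, so
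\begin{gather*}
\tilde x^k=P(E)\big(\tilde v^k-\nabla f(\tilde v^k)/L+\xi^k\big),\\
\norm{\xi^k}\le2\norm{\vartheta^{k-1}}+\norm{\vartheta^{k-2}}.
\end{gather*}
This is the accelerated proximal gradient method with exact proximal steps and gradient errors $-L\xi^k$. For this method, \cite[Prop.~4]{srb} states that $\Phi(\tilde x^k)-\Phi(\xs)$ is at most
\[
\rho_0^{2k}\Big(\sqrt{2(\Phi(0)-\Phi(\xs))}+\sqrt{\tfrac2m}\sum_{i=1}^k\rho_0^{-i}L\norm{\xi^i}\Big)^2,
\]
where $\rho_0=(1-\kappa_f^{-1/2})^{1/2}\le\rho^2$. By strong convexity,
\begin{equation}\label{eq.iss}
\norm{\tilde x^k-\xs}\le\sqrt2R\rho_0^k+2\kappa_f\sum_{i=1}^k\rho_0^{k-i}\norm{\xi^i}.
\end{equation}

Assume that $\norm{x^j-\xs}\le2R\rho^j$ for $-1\le j<k$, as is true for $k=1$. Let $z^\star=\xs-\nabla f(\xs)/L$, so that $\norm{z^\star}\le2R$. Since $\rho\ge3/4$, we have $2\rho^{-1}+\rho^{-2}\le40/9$. Hence $\norm{z^j-z^\star}\le9R\rho^j$ for $0\le j\le k$.

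Fix $j\le k$ and unroll the recursion
\[
\vartheta^i=\vartheta^{i-b}+(r_b-P)(E)\,(z^i-z^{i-b})
\]
from $i=j$ down to $\vartheta^0=0$. Each step deletes the lowest nonzero binary digit of $i$. So each power of two $b$ occurs at most once, and then $i-b>j-2b$. Therefore
\[
\norm{\vartheta^j}\le\sum_b\frac{\tau\rho^{2b}}b\cdot18R\rho^{j-2b}\le36\,\tau R\rho^j ,
\]
and $\norm{\xi^j}\le160\,\tau R\rho^j$. Also $\sum_{i\le k}\rho_0^{k-i}\rho^i\le4\sqrt{\kappa_f}\,\rho^k$. Now~\eqref{eq.iss} closes the induction:
\[
\norm{x^k-\xs}\le\big(\sqrt2+1280\,\tau\kappa_f^{3/2}+36\,\tau\big)R\rho^k\le2R\rho^k .
\]

At most $(K+b)/(2b)$ of the first $K$ steps use $r_b$, which gives~\eqref{eq.cost}. If $\deg r_b\le d_0+d_1h_b$, this sum is at most $d_1K\log(1/\rho)\log_2K+O(K)$. This proves the last claim.

\subsection{Proof of Lemma~\ref{lem.red}}

{\em Finite dimension.\/} For $J\ge N$, let $\cF_J$ be the sum of the tensor powers of order at most $J$, and let $\cH_J=\R\oplus L^2(\mu;\cF_J)$. This space is finite-dimensional and invariant under $E$. The restriction of $f$ to $\cH_J$ satisfies Assumption~\ref{ass.f}. Its Hessian $Q_J$ agrees with $Q$ on the $Q$-invariant subspace $\cF_J\oplus\cF_J\subset\cH_J$. After complexification, this subspace contains $V_N$ for every admissible sequence, by Lemma~\ref{lem.inv}(a).

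Let $\xs_J$ minimize $\Phi$ on $\cH_J$. Truncating $w$ in $\xs(\sigma)=\psi(\sigma)w$ gives points of $\cH_J$ whose objective values tend to $\Phi(\xs)$; here we use that $\psi=0$ wherever $\varphi=\infty$. By strong convexity, $\xs_J\to\xs$. Fix $J$ with $\norm{\xs_J-\xs}\le\eps$.

{\em Random rotation.\/} Regard the output as a last query, and let $T$ bound the number of queries. On $\cH_J\otimes\R^M$, take the matrix $E\otimes I$, the Hessian $Q_J\otimes I$, and the linear term $-\zeta\,\Omega\otimes\mathbf e_1$. The solution is $\xs_J\otimes\mathbf e_1$, and $R=\zeta/m\le C$. Give the algorithm this instance, rotated by a Haar-distributed orthogonal matrix $O$. We describe its run in the unrotated coordinates.

Let $W_j$ be the span of $\Omega\otimes\mathbf e_1$, the first $j$ queries, and the vectors returned for them. The random seed and the restriction of $O$ to $W_j$ determine all that the algorithm has seen. By induction and invariance of the Haar measure, given this information, $O$ maps $W_j^\perp$ onto $(OW_j)^\perp$ by a uniformly distributed isometry. So the component of the next query in $W_j^\perp$ is zero or has a uniformly distributed direction. We can therefore realize the run with independent standard Gaussian vectors $g_1,\dots,g_T$ such that query $j$ lies in $W_{j-1}+\R g_j$.

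{\em Removing the Gaussian vectors.\/} View each $g_j$ as a matrix with $M$ columns. Let $\mathbf e$ be the projection of $\mathbf e_1$ onto the orthogonal complement of all their rows. These rows span a uniformly distributed subspace of dimension at most $T\dim\cH_J$. For large $M$, Markov's inequality gives $\norm{\mathbf e}\ge1/2$ with probability at least $3/4$. Fix an outcome on which this holds and the algorithm succeeds.

The map $\Theta=I\otimes\mathbf e^\top/\norm{\mathbf e}^2$ has norm at most two. It annihilates every $g_j$, sends $x\otimes\mathbf e_1$ to $x$, and satisfies $\Theta(B\otimes I)=B\Theta$ for every operator $B$. Hence the image of each query lies in the span of $\Omega$ and the images of earlier answers.

We build an admissible sequence whose spaces $V_t$ contain these images. An objective query needs no step, since $V_t$ contains $\Omega$ and is invariant under $Q_J$ and its resolvents. A rational function of degree $j$ without poles on $S$ is a product of $j$ factors, each affine in $\sigma$ or in some $1/(\sigma-z)$ with $z\notin S$. By Lemma~\ref{lem.inv}(a), a matrix query of cost $j$ thus needs at most $j$ steps. Consequently $\Theta\hat x\in V_N$, and
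\[
\delta_N\le\norm{\Theta\hat x-\xs}\le2\eps R+\eps .
\]

\subsection{Proof of Lemma~\ref{lem.general}}

Let $S_t=\{z\in\C:\dist(z,S)\le t\}$. Choose $t_0$ so small that $P$ is holomorphic near $S_{4t_0}$, this set has one component for each interval of $S$, and each interval is longer than $3t_0$. Let $\cX$ consist of one closed interval of length $t_0$ in each interval of $S$. Let $\cY\subset S$ be another such interval, disjoint from $\cX$.

For a small constant $c_0\in(0,1)$, put $j=\min(d(c_0h),\lfloor c_0h\rfloor)$. By~\eqref{eq.bw}, it suffices to show that $s(h)\ge j$ for large $h$. We may assume $j\ge1$. Let $Y$ consist of $j$ equispaced points of $\cY$. Let $X$ consist of $\lceil h\rceil$ equispaced points in each interval of $\cX$, endpoints included.

Suppose that $s(h)<j$. Then there is a real unit vector $a$ for which
\[
g(z):=\sum_{y\in Y}a_y\frac{P(z)-P(y)}{z-y}
\]
satisfies $|g|\le e^{-h}$ on $X$. Also $|g|\le C\sqrt j$ on $S_{4t_0}$.

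Interpolate $g$ on each interval of $\cX$. The Lebesgue constant is at most $2^{\lceil h\rceil}$, and Hermite's formula bounds the remainder by $C\sqrt j\,4^{-h}$. So $|g|\le e^{-h/4}$ on $\cX$ for large $h$. The two-constants theorem~\cite{ran}, applied in the interior of $S_{4t_0}$ with $\cX$ removed, gives $|g|\le e^{-c_1h}$ on $S_{2t_0}$. The constant $c_1>0$, and the constants $C$ below, do not depend on $c_0$.

Write $g=(Pp_1-p_2)/p_0$, where $p_0=\prod_{y\in Y}(z-y)$ and
\[
p_1=p_0\sum_y\frac{a_y}{z-y},\qquad p_2=p_0\sum_y\frac{a_yP(y)}{z-y}.
\]
The polynomials $p_1,p_2$ have degree less than $j$. For $y\in Y$,
\[
|p_1(y)|=|a_y\,p_0'(y)|\ge|a_y|\,(j-1)!\,\big(t_0/(2j)\big)^{j-1}.
\]
Hence $|p_1(y)|\ge e^{-Cj}$ for some $y\in Y$.

If $z_i$ is a root of $p_1$ at distance $t_i$ from $S$, then for $z\in\partial S_t$,
\[
\frac{|z-z_i|}{|y-z_i|}\ge\frac{|t-t_i|}{\operatorname{diam}S+t_i}.
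\]
The logarithm of the right side has average at least $-C$ over $t\in[t_0,2t_0]$, uniformly in $t_i$. So for some such $t$, $|p_1|\ge e^{-Cj}$ on $\partial S_t$. On this contour,
\[
|P-p_2/p_1|=|g\,p_0/p_1|\le e^{-c_1h+Cj}.
\]

Obtain $r$ from $p_2/p_1$ by deleting the principal parts at the poles inside $S_t$. It is real, has degree less than $j$, and has no poles on $S$. On $S$, the difference $P-r$ is the Cauchy integral of $P-p_2/p_1$ over $\partial S_t$. Thus $|P-r|\le e^{-c_1h+Cj}\le e^{-c_0h}$ on $S$, provided $c_0$ is small enough. This gives $d(c_0h)<j$, a contradiction.

\subsection{Proof of Lemma~\ref{lem.band}}

By the definition of $\omega$, the quadruples $(0,\eta,\sigl,\sigu)$ and $(-e^\omega,-1,1,e^\omega)$ have the same cross-ratio. So a real M\"obius map $\mathcal M$ sends $\cX$ onto $[-e^\omega,-1]$ and $\cY$ onto $[1,e^\omega]$. For $j\ge1$, let
\[
y_i=e^{i\omega/j}\ \ (1\le i\le j),\qquad \Gamma_j=\frac1j\sum_{i=1}^j\log\coth\frac{i\omega}{2j}.
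\]
The integrand that defines $\Gamma$ is decreasing and integrable, so $\Gamma_j\le\Gamma$ and $\Gamma_j\to\Gamma$.

{\em Singular values.\/} Take $X=\mathcal M^{-1}\{-y_i\}$ and $Y=\mathcal M^{-1}\{y_i\}$. The entries of $\Lambda_P(X,Y)$ are $1/(\sigma-y)$. The divided difference of $\mathcal M$ is a product of a function of $\sigma$ and a function of $y$, both bounded and bounded away from zero on $S$. Hence, up to diagonal factors with bounded inverses, $\Lambda_P(X,Y)$ is the positive definite Cauchy matrix
\[
Z=\big[\,2\sqrt{y_iy_l}/(y_i+y_l)\,\big]_{i,l}.
\]
Cauchy's determinant formula gives
\[
(Z^{-1})_{ii}=\prod_{l\ne i}\coth^2\frac{|i-l|\,\omega}{2j}\le e^{4j\Gamma}.
\]
Bounding $\norm{Z^{-1}}$ by the trace, we find that all $j$ singular values of $\Lambda_P(X,Y)$ are at least $c\,e^{-4j\Gamma}/j$. This proves the bound on $s(h)$.

{\em Rational approximation.\/} Following Newman~\cite{new}, let $B(y)=\prod_i(y-y_i)/(y+y_i)$. For $u\in[0,\omega]$ and each $i\le j$, at least $i$ of the points $\log y_l$ lie within $i\omega/j$ of $u$. Hence $|B|\le e^{-j\Gamma_j}$ on $[1,e^\omega]$. Since $B(-y)=1/B(y)$, the function $B/(1+B)$, composed with $\mathcal M$, approximates $P$ within $1/(e^{j\Gamma_j}-1)$. It has degree $j$, which proves the bound on $d(h)$.

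{\em Polynomial approximation.\/} For fixed $a\in(0,1)$, polynomials of degree $2j+1$ approximate the sign function on $[-1,-a]\cup[a,1]$ with error $O(((1-a)/(1+a))^j)$~\cite{ere}. Thus some polynomial $p$ of degree $h/a+O(1)$ has error at most $e^{-h}$. Take $a=1/(4\chi)$ and $t=(\sqrt\eta+\sqrt{\sigl})/2$. Then
\[
\frac12\,p\Big(\frac{t-\sqrt\sigma}{2\sqrt{\sigu}}\Big)+\frac12\,p\Big(\frac{t+\sqrt\sigma}{2\sqrt{\sigu}}\Big)
\]
is a polynomial in $\sigma$ of degree $2\chi h+O(1)$. For $\sigma\in S$, both arguments have modulus in $[a,1]$. The second is always positive, and the first is positive exactly on $[0,\eta]$. So this polynomial approximates $P$ within $e^{-h}$.

\end{document}
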